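\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
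\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Common Shocks and the Limits of\\ Factor-Augmented Panel Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The factor-augmented sparse-group LASSO estimates the coefficient of an $N\times T$ panel regression at the squared rate $\psi/(NT)$, where $\psi$ is the sparse-group complexity, provided that the number of covariates satisfies $NT=O(p\psi)$. We determine how far this condition can be relaxed when the latent factor panels have rank at most $r$, as they do under $r$ common shocks. We assume i.i.d.\ Gaussian errors, an unknown well-conditioned idiosyncratic covariance, bounded pervasive loadings, and a sufficiently sparse coefficient. The rate is then attainable if and only if $NT=O(p(\psi+D))$, where $D=(N-r)(T-r)$. More precisely, the minimax squared error is at least of order $\psi/(NT)+\psi/\{p(\psi+D)\}$. This bound is attained unless the panel is nearly square and $r$ is nearly maximal, subject to a logarithmic side condition when there are several factors. Estimators built from pooled first and second moments, including the factor-augmented sparse-group LASSO, have worst-case squared error at least of order $1/p$ even when $r=1$.
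\end{abstract}

\section{Introduction}
In large economic panels, the same latent factors often move the outcome and most of the predictors. The usual remedy is to extract the factors from the predictors and add them to a penalized regression. Each factor value is then measured from $p$ predictors, while the regression pools $NT$ observations. Since $NT$ is often much larger than $p$, the measurement error may dominate the sampling error.

\citet{bbgs} show that the factor-augmented sparse-group LASSO has squared error of order $\psi/(NT)$, where $\psi$ is the complexity of the sparse-group class. We call this the oracle rate, since by \citet{cai} it is optimal for equal groups in the absence of factors. Their result requires $NT=O(p\psi)$. With a fixed number of active coefficients, this asks for almost as many predictors as observations. They also point out that their factors may be driven by a few common shocks, but their estimator does not use this structure.

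This paper gives the necessary and sufficient condition for the oracle rate in an exactly sparse Gaussian version of their model. When the factor panels have rank at most $r$, the condition is
\[
NT=O\bigl(p\{\psi+(N-r)(T-r)\}\bigr).
\]
Without a rank restriction, the condition of \citet{bbgs} is therefore necessary for every estimator. On the other hand, it can be dropped as soon as $r\le(1-p^{-1/2})(N\wedge T)$, with no requirement that the individual shocks be strong. This gain is not available to estimators built from pooled first and second moments. We also determine the minimax rate below the threshold, under the side conditions of Theorem~\ref{thm:upper}.

For cross-sectional regressions with latent confounders, \citet{cevid}, \citet{fanlouyu}, and \citet{wangshah} obtain upper bounds that match the unconfounded rate when there are enough predictors. \citet{fangu} and \citet{chai} prove lower bounds containing $1/p$, but these concern prediction risk. In panels with interactive effects, \citet{vogt} treat many regressors and a fixed number of strong factors. \citet{zhu} and \citet{awz} treat a low-dimensional slope and a bounded number of possibly weak factors. In those panel models a regressor may have its own low-rank component. Here all predictors load on the same few latent panels, and $r$ can be as large as $N\wedge T$.

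The proofs draw on several known ideas. That non-normality of a latent regressor identifies an errors-in-variables model goes back to \citet{reiersol}. Our estimator exploits low rank for the same purpose, through the identity of \citet{stein} and a divergence-free correction like that of \citet{maping}. Our lower bound uses the Gaussian weight on the matrices of rank $r$. These matrices form a minimal submanifold; see \citet{bordemann} and \citet{kozhasov}. As a result, the tangent projection is a Stein kernel, and an inequality of \citet{lnp} bounds the Fisher information in terms of the codimension $(N-r)(T-r)$.

\paragraph*{Notation}
Put $n=NT$ and $[p]=\{1,\dots,p\}$. Vectors in $\R^n$ are identified with $N\times T$ matrices. We write $|\cdot|_q$ for the $\ell_q$ norm, $\|v\|_n=|v|_2/\sqrt n$, and $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. For a matrix, $\|\cdot\|_{\op}$, $\|\cdot\|_F$, and $\sigma_j(\cdot)$ are the operator norm, the Frobenius norm, and the $j$th largest singular value. A map $\Phi:\R^n\to\R^n$ has Jacobian $\nabla\Phi$ and divergence $\dv\Phi=\tr\nabla\Phi$. Maximum and minimum are $\vee$ and $\wedge$. The positive constants $c$ and $C$ may change from line to line.

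\section{Minimax Rates for Factor-Augmented Panel Regressions}
We observe $(y_{i,t},x_{i,t})\in\R\times\R^p$ generated by
\begin{equation}\label{eq:model}
y_{i,t}=x_{i,t}^\top\delta+f_{i,t}^\top\gamma+\varepsilon_{i,t},\qquad x_{i,t}=Bf_{i,t}+u_{i,t},\qquad i\in[N],\ t\in[T],
\end{equation}
with latent factors $f_{i,t}\in\R^R$. In stacked form, $\by=\bX\delta+\bF\gamma+\bE$ and $\bX=\bF B^\top+\bU$. This is the model of \citet{bbgs} after MIDAS aggregation, without the intercept, the additional covariates, and the misspecification error. As in their theory, no pattern is imposed on $B$.

\subsection{Common Shocks}
Let $G_1,\dots,G_K$ be a partition of $[p]$, and let $d_{(m)}$ be the combined size of the $m$ largest groups. For $1\le m\le K$ and $m\le s\le d_{(m)}$, call a vector $(s,m)$-sparse if it has at most $s$ nonzero entries and these lie in at most $m$ groups. Let $\mathcal V$ be the set of $(s,m)$-sparse unit vectors, and define
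\[
\psi=m\log\frac{eK}{m}+s\log\frac{ed_{(m)}}{s},\qquad
\Omega(v)=\frac{|v|_1}{\sqrt s}+\frac{1}{\sqrt m}\sum_{j=1}^K|v_{G_j}|_2,\qquad
|\Xi|_*=\sup_{v\in\mathcal V}|\Xi^\top v|_2,
\]
where $\Xi$ is a vector or matrix with $p$ rows. The norm $\Omega$ is the estimation loss in Theorem~1 of \citet{bbgs}.

\begin{assumption}\label{as:noise}
The variables $u_{i,t}\sim N(0,\Sigma)$ and $\varepsilon_{i,t}\sim N(0,1)$ are mutually independent.
\end{assumption}

\begin{assumption}\label{as:class}
For a constant $\bar c\ge2$, the unknown $(\delta,\gamma,\bF,B,\Sigma)$ belongs to the set $\Theta_r$ defined by the following conditions:
\begin{itemize}
\item[(i)] $\delta$ is $(s,m)$-sparse, $|\gamma|_2\le\bar c$, and the entries of $B$ lie in $[-\bar c,\bar c]$;
\item[(ii)] the eigenvalues of $\bF^\top\bF/n$, $B^\top B/p$, and $\Sigma$ lie in $[1/\bar c,\bar c]$;
\item[(iii)] for every $q\in\R^R$, the $N\times T$ matrix $\bF q$ has rank at most $r$.
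\end{itemize}
\end{assumption}

\begin{assumption}\label{as:asy}
$R$ and $\bar c$ are fixed, $N,T\to\infty$, $1\le r\le N\wedge T$, $s=o(p)$, and $\psi=o(n)$.
\end{assumption}

Assumption~\ref{as:class}(iii) follows from the interactive-effects specification $f_{i,t}=\Lambda_ig_t$ with $g_t\in\R^r$, and is equivalent to it when $R=1$. It is vacuous when $r=N\wedge T$. Only the total variation of the factors is bounded below, so individual shocks may be undetectable. Assumption~\ref{as:asy} lets $p$ grow arbitrarily slowly. Our results are expressed through
\[
D=(N-r)(T-r),\qquad \mu=p\Bigl(1-\frac{r}{N\vee T}\Bigr),\qquad
\rho(D)=\Bigl(\frac{\psi}{NT}+\frac1p\cdot\frac{\psi}{\psi+D}\Bigr)^{1/2}.
\]

\subsection{Divergence-Free Instruments}
The estimator has three steps. We describe it for $N\ge T$; otherwise the two indices are exchanged. The constants $C_1,C_2,C_3$ are large and $c_0$ is small.

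\medskip\noindent\emph{Step 1: factor proxies.}
Apply a uniformly distributed $N\times N$ orthogonal matrix to the unit index of the data. Let $A\in\R^{p\times R}$ hold the leading $R$ right singular vectors of the stacked covariates of the first $k_0=\lceil\sqrt{\log p}\rceil$ rotated units, and discard these units. On the retained panel, form $\bW=\bX A/\sqrt p$, a diversified projection in the sense of \citet{fanliao}. The formulas in Steps 2 and 3 refer to the retained panel, transposed if necessary so that $N\ge T$.

\medskip\noindent\emph{Step 2: loadings.}
The \emph{basic version} takes $\hat B=\bX^\top\bW(\bW^\top\bW)^{-1}$. The \emph{instrumented version} does the same if $D\le C_2\psi$ in the original panel, and otherwise proceeds as follows.

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\lambda^2=4\bar c(N-r)/p$ and $\bar a=C_1T/p$. For $w\in\R^{N\times T}$, define
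\[
\Phi_l(w)=w\,h_l(w^\top w/\lambda^2),\qquad h_0(x)=\frac1{1+x},\qquad h_l(x)=\chi\bigl(2^l(x-1)\bigr),\quad l\ge1,
\]
where $h_l$ acts on eigenvalues. Let $x_1,\dots,x_T$ be the eigenvalues of $w^\top w/\lambda^2$, and set
\[
a=\sum_{j=1}^T\frac1{1+x_j},\qquad \nu_l=\#\{j:x_j\le1+2^{-l}\},\quad l\ge0.
\]
Select $\hat l=0$ if $a\ge\bar a$. Otherwise let $\hat l$ be the smallest $l\ge1$ with $\nu_l>3\bar a8^{-l}$.

Let $\mathcal Q$ be a smallest net of the unit sphere of $\R^R$ with radius $c_0/(1+\sqrt{n/(pD)})$. For $q\in\mathcal Q$ and $w=\bW q$, form the instrument
\begin{equation}\label{eq:iv}
\phi_q=\frac{w}{n}-\frac{\Phi_{\hat l}(w)}{\dv\Phi_{\hat l}(w)},
\end{equation}
where the divergence is computed with $\hat l$ held fixed. Then take
\[
\hat B\in\argmin_{B'\in\R^{p\times R}}\ \max_{q\in\mathcal Q}\bigl|\bX^\top\phi_q-B'\bW^\top\phi_q\bigr|_*.
\]

\medskip\noindent\emph{Step 3: coefficient.}
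Put $\hat\bV=\bX-\bW\hat B^\top$. Let $\rho=\rho(0)$ in the basic version and $\rho=\rho(D)$ in the instrumented version. As in the Dantzig selector of \citet{candestao}, solve
\begin{equation}\label{eq:est}
\hat\delta\in\argmin_{v\in\R^p}\Bigl\{\Omega(v):\ \|\by-\bX v\|_n\le C_3,\ \ |\hat\bV^\top(\by-\bX v)/n|_*\le C_3\rho\Bigr\}.
\end{equation}
If any step is undefined, set $\hat\delta=0$.

\medskip
The purpose of \eqref{eq:iv} is to remove the correlation between the measurement error in $w$ and the idiosyncratic components, which is of order $p^{-1/2}$. By Stein's identity, the two terms in \eqref{eq:iv} carry the same correlation, so it cancels. The second term is nearly orthogonal to $w$, so the instrument remains relevant.

We first state the lower bound.

\begin{theorem}\label{thm:lower}
Suppose that Assumptions~\ref{as:noise}--\ref{as:asy} hold, and let $\|\cdot\|$ be $|\cdot|_2$ or $\Omega$. Put $D_*=D(1\wedge\mu)$, so that $\rho(D_*)\ge\rho(D)$. There is $c>0$, depending only on $R$, such that
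\[
\liminf\ \inf_{\tilde\delta}\ \sup_{\Theta_r}\ \Pr\bigl(\|\tilde\delta-\delta\|\ge c\rho(D_*)\bigr)\ge\frac12,
\]
where the infimum is over all, possibly randomized, estimators. If the groups have equal size, this also holds for $\|\cdot\|=|\cdot|_1/\sqrt s$.
\end{theorem}

For the upper bound and $D\ge1$, put $\ell=1$ if $R=1$, and $\ell=\log(e+n/(pD))$ if $R\ge2$.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:noise}--\ref{as:asy} hold. For suitable constants in the estimator, the following hold with probability approaching one, uniformly over $\Theta_r$:
\begin{itemize}
\item[(i)] the basic version satisfies $|\hat\delta-\delta|_2+\Omega(\hat\delta-\delta)\le C\rho(0)$;
\item[(ii)] if $D\ge1$, $\mu\ge C_0\ell$, and $\ell=O(\psi)$, the instrumented version satisfies
\[
|\hat\delta-\delta|_2+\Omega(\hat\delta-\delta)\le C\rho(D).
\]
\end{itemize}
Here $C_0$ depends only on $(R,\bar c)$, and $C$ may also depend on the bound on $\ell/\psi$.
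\end{theorem}

All proofs are in the Appendix. The side conditions in Theorem~\ref{thm:upper}(ii) hold automatically wherever they are needed for the oracle rate, so they do not appear in the next result.

\begin{corollary}\label{cor}
Suppose that Assumptions~\ref{as:noise}--\ref{as:asy} hold, and let $\|\cdot\|$ be $|\cdot|_2$ or $\Omega$.
\begin{itemize}
\item[(i)] Some estimator satisfies $\|\tilde\delta-\delta\|^2=O_P(\psi/(NT))$ uniformly over $\Theta_r$ if and only if
\[
NT=O\bigl(p\{\psi+(N-r)(T-r)\}\bigr).
\]
\item[(ii)] If $\tilde\delta$ depends on the data only through the Gram matrix of $(\one,\bX,\by)$, then
\[
\liminf\ \sup_{\Theta_1}\ \Pr\Bigl(\|\tilde\delta-\delta\|^2\ge c\Bigl\{\frac{\psi}{NT}+\frac1p\Bigr\}\Bigr)\ge\frac12.
\]
This covers the factor-augmented sparse-group LASSO with any tuning parameters that are deterministic or are functions of this matrix.
\end{itemize}
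\end{corollary}

\begin{remark}
Take $N=T=p$ with $s$ fixed, so that $\psi\asymp\log N$. The worst-case squared error of the factor-augmented sparse-group LASSO is at least of order $1/N$, even with one shock. The minimax squared error is of order $(\log N)/N^2$ for every $r\le N-\sqrt N$. It is of larger order when $N-r=o(\sqrt N)$.
\end{remark}

\begin{remark}
If $N/T$ is bounded away from one, then $\mu\asymp p$, while $\psi\le2s\log(ep/s)=o(p)$. Hence $\rho(D)$ is the minimax rate for every $r\in[N\wedge T]$, provided that $R=1$ or $\log(NT)=O(\psi)$.

For nearly square panels, a condition on $\mu$ is unavoidable. If $\mu\to0$ and $\psi=o(D)$, then $D/n\le\mu^2/p^2$ gives $\rho(D_*)/\rho(D)\to\infty$, and no estimator attains $\rho(D)$. We do not determine the exact rate throughout this region, nor whether the logarithm in $\ell$ is needed for $R\ge2$.
\end{remark}

\begin{remark}
The lower bounds carry over to any larger model that contains $\Theta_r$. The upper bound uses normality and independence across $(i,t)$, and is not claimed under the weaker conditions of \citet{bbgs}. It needs only an upper bound on the number of shocks. For instance, the choice $r=\lfloor(N\wedge T)/2\rfloor$ gives the oracle rate for all smaller ranks.
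\end{remark}

\newpage
\appendix
\begin{center}\Large\bfseries APPENDIX\end{center}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{\thesection.\arabic{theorem}}

\section{Proofs}
The model is symmetric in its two indices, so we take $N\ge T$. Put $M=N-r$ and $k=T-r$. Then $D=Mk$, $\mu=pM/N$, and
\begin{equation}\label{eq:sizes}
(k/T)^2\le D/n\le(M/N)^2.
\end{equation}
The function $x\log(eb/x)$ increases on $[1,b]$, and $Kd_{(m)}\ge p$. Hence $\psi\ge s\vee\log p$, and $\psi\to\infty$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}\label{lem:pack}
There is $\mathcal S\subset\mathcal V$ with $\log|\mathcal S|\ge c\psi$ whose elements are normalized indicator vectors of sets of a common size. Distinct elements are at distance at least $c$ in each norm of Theorem~\ref{thm:lower}. The separation is preserved when the signs of their entries are changed arbitrarily.
\end{lemma}
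\begin{proof}
By \citet[Lemma 4.10]{massart}, if $b\ge4j$, there are at least $\exp\{0.233j\log(b/j)\}$ subsets of $[b]$ of size $j$ whose pairwise symmetric differences have more than $j/2$ elements.

Suppose that $s\log(ed_{(m)}/s)\ge\psi/2$. Then $d_{(m)}\to\infty$, and we apply this fact to the coordinates of the $m$ largest groups with $j=\lceil s/8\rceil$. The normalized indicators are separated by $1/\sqrt2$ in $\ell_2$ and by $\sqrt j/2$ in $\ell_1$.

Otherwise $m\log(eK/m)\ge\psi/2$ and $K\to\infty$. Apply the fact to the $K$ groups with $j=\lceil m/8\rceil$. From each selected group take the first $j_0$ coordinates, where $j_0=\lfloor s/m\rfloor$ for equal groups and $j_0=1$ otherwise. The separation is at least $1/\sqrt2$ in $\ell_2$, $\sqrt j/2$ in the sum of group norms, and $\sqrt{jj_0}/2$ in $\ell_1$.

Finally, changing signs cannot reduce the distance between two nonnegative numbers.
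\end{proof}

\begin{lemma}\label{lem:stein}
Let $1\le r<T$. Let $O_1\in\R^{N\times r}$ and $O_2\in\R^{T\times r}$ be uniformly distributed orthonormal frames. Let $\sG\in\R^{r\times r}$ have density proportional to $|\det\sG|^{M+k}e^{-\|\sG\|_F^2/2}$, with the three matrices independent. Put $\sF=O_1\sG O_2^\top$, and let $\mathcal P$ be the rank-$D$ orthogonal projection $Y\mapsto(I-O_1O_1^\top)Y(I-O_2O_2^\top)$ of $\R^n$. Then $\|\sF\|_F^2\sim\chi^2_{n-D}$, and for every smooth compactly supported $\varphi:\R^n\to\R^n$,
\[
\E\langle\sF,\varphi(\sF)\rangle=\E\tr\{(I-\mathcal P)\nabla\varphi(\sF)\}.
\]
\end{lemma}
\begin{proof}
The first claim follows in polar coordinates, since $r^2+r(M+k)=n-D$.

The range of $I-\mathcal P$ is the orthogonal sum of the spaces $\{O_1YO_2^\top\}$, $\{(I-O_1O_1^\top)YO_2^\top\}$, and $\{O_1Y(I-O_2O_2^\top)\}$. Let $S_0,S_1,S_2$ be the expected traces of $\nabla\varphi(\sF)$ on these spaces, and put $\sF^\dagger=O_1\sG^{-\top}O_2^\top$. Since $M+k\ge2$, the density of $\sG$ is continuously differentiable and $\sG^{-1}$ is integrable. Integration by parts in $\sG$ gives
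\[
S_0=\E\langle\sF-(M+k)\sF^\dagger,\varphi(\sF)\rangle.
\]

Write $\sF=\sum_{j\le r}\sigma_ju_jv_j^\top$, where the frames $(u_j)$ and $(v_j)$ are uniform and independent given the singular values. Conditionally on everything except $u_j$, this vector is uniform on a unit sphere of dimension $M$. The tangent space of this sphere at $u_j$ is the range of $I-O_1O_1^\top$. On such a sphere, the tangential divergence of a field $g$ has mean $M\,\E\langle g(u_j),u_j\rangle$.

Take $g(u_j)=\varphi(\sF)v_j/\sigma_j$. Its tangential divergence is $\sum_e\langle\nabla\varphi(\sF)[ev_j^\top],ev_j^\top\rangle$, where $e$ runs over an orthonormal basis of the tangent space. Summing over $j$ gives $S_1=M\,\E\langle\sF^\dagger,\varphi(\sF)\rangle$. In the same way, $S_2=k\,\E\langle\sF^\dagger,\varphi(\sF)\rangle$. The terms in $\sF^\dagger$ cancel in $S_0+S_1+S_2$.
\end{proof}

For a random matrix $\sF$ and $0<\vartheta<1$, put $\sF_\vartheta=\sqrt{1-\vartheta}\,\sF+\sqrt\vartheta\,\sZ$, where $\sZ\sim N(0,I_n)$ is independent of $\sF$. Let $L_\vartheta$ be the density of $\sF_\vartheta$ relative to $N(0,I_n)$, and define
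\[
\mathcal H(\vartheta)=\E\log L_\vartheta(\sF_\vartheta),\qquad \mathcal I(\vartheta)=\E|\nabla\log L_\vartheta(\sF_\vartheta)|_2^2.
\]
We use two standard properties of the Ornstein--Uhlenbeck semigroup; see \citet{lnp}. The function $\mathcal I$ is nonincreasing, and de Bruijn's identity holds:
\begin{equation}\label{eq:debruijn}
\mathcal H'(\vartheta)=-\frac{\mathcal I(\vartheta)}{2(1-\vartheta)}.
\end{equation}

\begin{lemma}\label{lem:prior}
Let $1\le r<T$ and $D=o(n)$. There is a random matrix $\sF$ of rank $r$, invariant in law under left and right orthogonal multiplication, such that $\E\|\sF\|_F^2\le n$, $\|\sF\|_F^2/n\to1$ in probability, and
\[
\mathcal I(\vartheta)\le CpD_*\qquad\text{for }1/(3p)\le\vartheta\le1/2.
\]
\end{lemma}
\begin{proof}
\emph{Case 1: $\mu\ge1$.} Take $\sF$ from Lemma~\ref{lem:stein}. The following calculation is that of \citet{lnp}. Lemma~\ref{lem:stein} and Gaussian integration by parts in $\sZ$ give
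\[
\E\langle\sF_\vartheta,\varphi(\sF_\vartheta)\rangle-\E\dv\varphi(\sF_\vartheta)
=-(1-\vartheta)\E\tr\{\mathcal P\nabla\varphi(\sF_\vartheta)\}
=-\frac{1-\vartheta}{\sqrt\vartheta}\E\langle\mathcal P\sZ,\varphi(\sF_\vartheta)\rangle.
\]
The left side equals $\E\langle\nabla\log L_\vartheta(\sF_\vartheta),\varphi(\sF_\vartheta)\rangle$. Hence
\[
\nabla\log L_\vartheta(\sF_\vartheta)=-(1-\vartheta)\vartheta^{-1/2}\,\E[\mathcal P\sZ\mid\sF_\vartheta],
\]
and Jensen's inequality gives $\mathcal I(\vartheta)\le D/\vartheta\le3pD$.

\medskip\noindent\emph{Case 2: $\mu<1$.} Let $\sF$ be the best rank-$r$ approximation of a standard Gaussian $N\times T$ matrix $\sG$. By \citet[Theorem 1.6]{wei}, the $M$th smallest singular value of a standard Gaussian $N\times N$ matrix exceeds $CxM/\sqrt N$ with probability at most $e^{-cxM}$, for every $x>1$. Appending columns to $\sG$ can only increase $\sigma_{r+1}(\sG)$. Therefore
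\[
\mathcal E:=\E\|\sG-\sF\|_F^2\le k\,\E\sigma_{r+1}^2(\sG)\le CkM^2/N=CD\mu/p=o(n),
\]
which gives the claims about $\|\sF\|_F$.

Since $\sG_\vartheta$ is standard Gaussian, joint convexity of relative entropy yields $\mathcal H(\vartheta/2)\le\mathcal E/\vartheta$. By \eqref{eq:debruijn} and monotonicity, $\mathcal H(\vartheta/2)\ge\vartheta\mathcal I(\vartheta)/4$. Thus $\mathcal I(\vartheta)\le4\mathcal E/\vartheta^2\le CpD\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Fano's inequality in the following form. If laws $(P_v)_{v\in\mathcal S}$ satisfy $\KL(P_v\|Q)\le\frac14\log|\mathcal S|$ for a common $Q$, then every rule for recovering $v$ has average error probability at least $3/4-o(1)$. When the coefficient under $P_v$ is $\eta v$, an estimator must then have error at least $c\eta$ with that average probability.

Let $B_1=\one$, and let $B_j\in\R^p$ have entries $\sqrt2\cos\{\pi(j-1)(i-1/2)/p\}$, $i\in[p]$, for $2\le j\le R$. These vectors are orthogonal and have squared norm $p$. Fix also orthogonal panels $F_1,\dots,F_R$ that are constant in $t$ and have squared norm $n$. Their linear combinations have rank at most one.

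\medskip\noindent\emph{Step 1: the term $\psi/n$.}
Use these loadings and factors, with $\Sigma=I$ and $\gamma=0$. Under independent random signs on the entries of $v\in\mathcal S$, the mean of $|B^\top v|_2^2$ is at most $2R$. Choose signs for each $v$ so that $|B^\top v|_2^2\le2R$. The divergence of the law with $\delta=\eta v$ from the law with $\delta=0$ is
\[
\tfrac12\E|\bX\delta|_2^2\le(R+1)n\eta^2.
\]
Taking $\eta^2=c\psi/n$ gives the lower bound $c\sqrt{\psi/n}$.

It remains to consider the indices of the sequence at which $p(\psi+D_*)\le n$. At these indices $D/n\le1/p$. This is immediate if $\mu\ge1$, and follows from \eqref{eq:sizes} if $\mu<1$. In particular, $D=o(n)$ and $r/T\to1$.

\medskip\noindent\emph{Step 2: the hypotheses.}
If $r<T$, draw $\sF$ from Lemma~\ref{lem:prior} with rank $r-1$. Lowering the rank by one multiplies $D$ by at most $4$ and $\mu$ by at most $2$, so the bound $\mathcal I\le CpD_*$ still holds. If $r=T$, let $\sF$ be standard Gaussian, so that $\mathcal I=0$.

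Let $\delta=\eta v$ with $v\in\mathcal S$, now without sign changes. Put
\[
\eta^2=\frac{c'\psi}{p(\psi+D_*)},\qquad \gamma_0=1-\one^\top\delta,\qquad\gamma_1=(\gamma_0^2+\eta^2)^{1/2},\qquad a=\frac{(\gamma_0,-\delta^\top,0)^\top}{\gamma_1}\in\R^{p+2},
\]
where $c'\le1/100$. Then $a$ is a unit vector and $\gamma_0\in[0.9,1]$. Neither $\gamma_0$ nor $\gamma_1$ depends on $v$.

Let $\xi_{i,t}\sim N(0,I_{p+2})$ be independent of each other and of $\sF$. Define
\[
\zeta_{i,t}=a\sF_{i,t}+(I-aa^\top)\xi_{i,t}.
\]
Split this vector into blocks $(\zeta^f,\zeta^u,\zeta^\varepsilon)$ of sizes $1,p,1$, and generate
\begin{equation}\label{eq:obs}
x_{i,t}=\one\zeta^f_{i,t}+\zeta^u_{i,t},\qquad y_{i,t}=\zeta^f_{i,t}+\zeta^\varepsilon_{i,t}.
\end{equation}
Then
\[
y_{i,t}-x_{i,t}^\top\delta=\gamma_1\sF_{i,t}+\zeta^\varepsilon_{i,t},\qquad x_{i,t}=b\sF_{i,t}+u_{i,t},\qquad b=(\gamma_0\one-\delta)/\gamma_1.
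\]
Here $u_{i,t}\sim N(0,\Sigma)$ with $\Sigma=I+\one\one^\top-bb^\top$, and $\zeta^\varepsilon_{i,t}\sim N(0,1)$. These variables are independent of each other and of $\sF$. Moreover,
\[
\|\Sigma-I\|_{\op}=\gamma_1^{-2}\bigl\|\eta^2\one\one^\top+\gamma_0(\one\delta^\top+\delta\one^\top)-\delta\delta^\top\bigr\|_{\op}
\le\frac{p\eta^2+2\sqrt p\,\eta+\eta^2}{0.81}<\frac12.
\]

If $R\ge2$, add the known matrix $\sum_{j\ge2}F_jB_j^\top$ to $\bX$ and leave $\by$ unchanged. This preserves the information in the data and gives \eqref{eq:model} with $\gamma_j=-B_j^\top\delta$ for $j\ge2$. We have $\sum_{j\ge2}\gamma_j^2\le p\eta^2\le1/100$ and $|b-\one|_2\to0$. Invariance gives $\E\langle\sF,F_j\rangle^2\le n$, so $\bF^\top\bF/n\to I_R$ in probability. Every linear combination of the factor panels has rank at most $r$. Thus all hypotheses lie in $\Theta_r$, except on an event of prior probability $o(1)$.

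\medskip\noindent\emph{Step 3: the information bound.}
The linear map in \eqref{eq:obs} does not depend on $v$, and its kernel is spanned by $\nu=(1,-\one^\top,-1)^\top$. Observing the data is therefore equivalent to observing all $P\zeta_{i,t}$, where $P$ is the projection onto $\nu^\perp$. Let $P_v$ be their joint law with $\sF$ integrated out, and let $\Gamma$ be the standard Gaussian law on $(\nu^\perp)^n$.

For a unit vector $e$ with $a^\top e>0$, the panel $(e^\top\zeta_{i,t})$ has the law of $\sF_\vartheta$ with $\vartheta=1-(a^\top e)^2$. Take $e=Pa/|Pa|_2$. Since $a^\top\nu=1/\gamma_1$, the corresponding value is
\[
\vartheta_0=1-|Pa|_2^2=\frac1{\gamma_1^2(p+2)}\ge\frac1{3p}.
\]
The directions in $\nu^\perp$ orthogonal to $Pa$ are orthogonal to $a$. The components along them are standard Gaussian and independent of the component along $Pa$. Hence $\KL(P_v\|\Gamma)=\mathcal H(\vartheta_0)$.

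Now let $a_0=(1,0,\dots,0)^\top$ and $e_0=Pa_0/|Pa_0|_2$. The number $a^\top Pa_0=\{\gamma_0-1/(p+2)\}/\gamma_1$ is positive and does not depend on $v$. Hence $\vartheta_1=1-(a^\top e_0)^2$ does not depend on $v$ either. Also,
\[
0\le\vartheta_1-\vartheta_0=\operatorname{dist}^2\bigl(a,\operatorname{span}\{a_0,\nu\}\bigr)\le\eta^2/\gamma_1^2\le2\eta^2.
\]
Let $Q$ be the law under which the component along $e_0$ is distributed as $\sF_{\vartheta_1}$ and the other components are independent standard Gaussian. The ratio $dQ/d\Gamma$ depends only on the component along $e_0$, and this component has the same law under $Q$ and $P_v$. Therefore, by \eqref{eq:debruijn} and Lemma~\ref{lem:prior},
\[
\KL(P_v\|Q)=\mathcal H(\vartheta_0)-\mathcal H(\vartheta_1)\le\int_{\vartheta_0}^{\vartheta_1}\mathcal I(\vartheta)\,d\vartheta\le CpD_*\eta^2\le Cc'\psi.
\]
For small $c'$, Fano's inequality gives the lower bound $c\eta$. Removing the event of prior probability $o(1)$ and combining with Step 1 proves the theorem.
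\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
In this subsection, ``with high probability'' means with probability approaching one uniformly over $\Theta_r$. Put $\tau=p^{-1/2}$.

\begin{lemma}\label{lem:proxy}
With high probability, the singular values of $H=\tau B^\top A$, and the eigenvalues of $\bF^\top\bF/n$ on the retained panel, lie in $[c,C]$.
\end{lemma}
\begin{proof}
Conditionally on the rotation, the rotated data satisfy Assumptions~\ref{as:noise} and~\ref{as:class}. Let the subscript $0$ denote the discarded block, and let $o_1,\dots,o_N$ be the rows of the rotation.

For a unit vector $q$, view $\bF q$ as an $N\times T$ matrix and put $S=(\bF q)(\bF q)^\top$, so that $\|S\|_F\le\bar cn$. Each $o_i^\top So_i$ has mean $\tr S/N$ and variance at most $2\|S\|_F^2/N^2$. These variables are exchangeable and have a constant sum, so their covariances are nonpositive. Thus $|\bF_0q|_2^2/(k_0T)$ has mean $|\bF q|_2^2/n$ and variance at most $2\bar c^2/k_0\to0$. By polarization,
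\[
\bF_0^\top\bF_0/(k_0T)-\bF^\top\bF/n\to0
\]
in probability. Since $k_0=O(\sqrt\psi)=o(N)$, the claim about the retained panel follows.

With high probability, $\|\bU_0\|_{\op}\le C(\sqrt{k_0T}+\sqrt p)=o(\sqrt{k_0Tp})$. As $\sigma_R(\bX_0A)=\sigma_R(\bX_0)$, Weyl's inequality gives
\[
\|\bF_0\|_{\op}\,\sigma_R(B^\top A)\ge\sigma_R(\bF_0B^\top A)\ge\sigma_R(\bF_0B^\top)-2\|\bU_0\|_{\op}\ge c\sqrt{k_0Tp}.
\]
This bounds $\sigma_R(H)$ below. The bound $\|H\|_{\op}\le\sqrt{\bar c}$ is immediate.
\end{proof}

From now on we condition on the rotation and the discarded units, on the event of Lemma~\ref{lem:proxy}, and work with the retained panel. When instruments are used, the original panel has $M^2\ge D>C_2\log p$, so $M\ge2k_0$ for large $C_2$. Discarding units then changes each of $n,D,\mu,\ell$ by at most a constant factor, which we absorb in the constants.

Replace $(\bF,B,\gamma)$ by $(\bF H,BH^{-\top},H^{-1}\gamma)$. This preserves the model, the rank condition, and the other bounds up to constants, and it gives $\tau B^\top A=I_R$. Hence
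\[
\bW=\bF+\tau\bU A,\qquad \bV:=\bX-\bW B^\top=\bU\Pi,\qquad \Pi:=I-\tau AB^\top,\qquad\|\Pi\|_{\op}\le C.
\]

We use two facts from the proof of Lemma A.1 in \citet{bbgs}. First,
\begin{equation}\label{eq:dual}
|v^\top\xi|\le|\xi|_*\{|v|_2+\Omega(v)\}\qquad\text{for all }v,\xi\in\R^p.
\end{equation}
Second, there is $\mathcal N\subset\mathcal V$ with $\log|\mathcal N|\le\psi+s\log5\le3\psi$ such that $|\xi|_*\le2\max_{v\in\mathcal N}|v^\top\xi|$ for all $\xi$.

Apply Gaussian tail bounds and Bernstein's inequality, with a union bound over $\mathcal N$ or $\mathcal N\times\mathcal N$. Since $\psi=o(n)$, with high probability
\begin{equation}\label{eq:conc}
\begin{gathered}
|\bV^\top\bF/n|_*+|\bV^\top\bE/n|_*+|(\bV^\top\bU/n-\Pi^\top\Sigma)A|_*\le C\sqrt{\psi/n},\\
\sup_{v,v'\in\mathcal V}\Bigl\{|v^\top(\bV^\top\bU/n-\Pi^\top\Sigma)v'|+|v^\top(\bU^\top\bU/n-\Sigma)v'|\Bigr\}\le C\sqrt{\psi/n}.
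\end{gathered}
\end{equation}
Also, $\|\bU A\|_{\op}+|\bE|_2\le C\sqrt n$ with high probability. Thus, for some $c_1>0$ depending only on $(R,\bar c)$,
\begin{equation}\label{eq:W}
c_1I_R\preceq\bW^\top\bW/n\preceq CI_R,\qquad\|\bF\gamma+\bE\|_n\le C.
\end{equation}

The next lemma is a consequence of the Gaussian change-of-variables formula; see \citet{ramer} for the general form of that formula.

\begin{lemma}\label{lem:tail}
Let $\zeta\sim N(0,I_n)$. Let $\Psi:\R^n\to\R^n$ be continuously differentiable, and let $\theta>0$ satisfy $\theta\sup\|\nabla\Psi\|_{\op}\le1/2$. For every $t>0$, with probability at least $1-2e^{-t}$,
\[
|\langle\zeta,\Psi(\zeta)\rangle-\dv\Psi(\zeta)|\le\theta\bigl\{|\Psi(\zeta)|_2^2+\|\nabla\Psi(\zeta)\|_F^2\bigr\}+t/\theta.
\]
\end{lemma}
\begin{proof}
The map $\zeta\mapsto\zeta-\theta\Psi(\zeta)$ is a diffeomorphism of $\R^n$. Changing variables in the Gaussian integral gives
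\[
\E\bigl[\exp\{\theta\langle\zeta,\Psi\rangle-\theta^2|\Psi|_2^2/2\}\det(I-\theta\nabla\Psi)\bigr]=1.
\]
If $\|Y\|_{\op}\le1/2$, then $|\tr Y^j|\le2^{2-j}\|Y\|_F^2$ for $j\ge2$. The logarithmic series then gives $\log\det(I-Y)\ge-\tr Y-\|Y\|_F^2$. Apply Markov's inequality, and repeat with $-\Psi$.
\end{proof}

\begin{lemma}\label{lem:spectral}
Suppose that $M\ge8$, $k\ge1$, and $\mu\ge C_0$, with $C_0/C_1$ sufficiently large. Let $J$ be the largest integer with $8^{J-1}\le6\bar a/k$.
\begin{itemize}
\item[(i)] For every $l\ge0$, $\sup\|\nabla\Phi_l\|_{\op}\le C2^l$.
\item[(ii)] If at least $k/2$ of the $x_j$ are at most $1$, then $\hat l$ exists. With $\Phi=\Phi_{\hat l}$ and $d=\dv\Phi(w)$,
\[
d\ge D/64,\qquad p|\Phi(w)|_2^2+\|\nabla\Phi(w)\|_F^2\le Cd,\qquad\langle\Phi(w),w\rangle\le C(C_1^{-1}+p^{-1})d.
\]
If in addition $\hat l\ge1$, then $\hat l\le J$ and $d\ge8^{J-\hat l}D/64$.
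\end{itemize}
The constant $C$ depends only on $\bar c$ and $\chi$.
\end{lemma}
\begin{proof}
By orthogonal equivariance, we may take $w$ diagonal with entries $\lambda\sqrt{x_j}$. For $h=h_l$, define
\[
\alpha_{ij}=\frac{x_ih(x_i)-x_jh(x_j)}{x_i-x_j},\qquad\beta_{ij}=\sqrt{x_ix_j}\,\frac{h(x_i)-h(x_j)}{x_i-x_j},
\]
with limits taken when $x_i=x_j$. We differentiate the matrix function by the divided-difference formula; compare \citet{candessure}. The $(i,j)$ entry of $\nabla\Phi_l(w)[Y]$ is $\alpha_{ij}Y_{ij}+\beta_{ij}Y_{ji}$ for $i\le T$, and $h(x_j)Y_{ij}$ for $i>T$. Consequently,
\begin{equation}\label{eq:div}
\begin{aligned}
\dv\Phi_l&=(N-T)\sum_jh(x_j)+\sum_{i,j}\alpha_{ij}+\sum_j\beta_{jj},\\
\|\nabla\Phi_l\|_F^2&\le(N-T)\sum_jh(x_j)^2+2\sum_{i,j}(\alpha_{ij}^2+\beta_{ij}^2).
\end{aligned}
\end{equation}
Also, $|\Phi_l|_2^2=\lambda^2\sum_jx_jh(x_j)^2$ and $\langle\Phi_l,w\rangle=\lambda^2\sum_jx_jh(x_j)$.

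\medskip\noindent\emph{Proof of (i).}
For $l=0$, we have $\alpha_{ij}=h(x_i)h(x_j)$ and $\beta_{ij}=-\sqrt{x_ix_j}\,h(x_i)h(x_j)$. Both are bounded by one in absolute value.

For $l\ge1$, take $x_i\le x_j$. Both coefficients vanish unless $x_i\le1+2^{1-l}$. In that case,
\begin{equation}\label{eq:coef}
\begin{aligned}
|\alpha_{ij}|+|\beta_{ij}|&\le C\min\{2^l,1/(x_j-1)_+\}&&\text{if }x_j\le3,\\
|\alpha_{ij}|+\beta_{ij}^2&\le C/x_j&&\text{if }x_j>3.
\end{aligned}
\end{equation}
The first line uses $|h'|\le C2^l$, together with $x_j-x_i\ge(x_j-1)/2$ when $x_j\ge1+2^{2-l}$. The second uses $h(x_j)=0$ and $x_j-x_i\ge x_j/3$. These bounds prove (i).

\medskip\noindent\emph{Proof of (ii).}
The hypothesis gives $a\ge k/4$, and $\nu_l\ge k/2$ for all $l$.

\medskip\noindent\emph{Case 1: $a\ge\bar a$.}
Here $\hat l=0$ and $N-T+a\ge M/4\ge2$. By \eqref{eq:div},
\[
d\ge(N-T+a-1)a\ge(N-T+a)a/2\ge Ma/8\ge D/32.
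\]
Furthermore,
\[
\|\nabla\Phi\|_F^2\le(N-T)a+4a^2\le8d,\qquad p|\Phi|_2^2\le p\lambda^2a\le32\bar cd,
\]
and $\langle\Phi,w\rangle\le\lambda^2T=4\bar cM\bar a/C_1\le32\bar cd/C_1$.

\medskip\noindent\emph{Case 2: $a<\bar a$.}
We have $\bar a\le C_1M/\mu\le(C_1/C_0)M$ and $k<4\bar a$. Hence $N-T=M-k\ge M/2$. The index $l=\hat l$ exists because every $\nu_j$ is at least $k/2$. Since $\nu_0\le3a$, the choice of $l$ gives
\[
\nu_j\le3\bar a8^{-j}\quad(0\le j<l),\qquad\nu_{l-1}\le8\nu_l.
\]
In particular, $k/2\le3\bar a8^{1-l}$, so $l\le J$.

By \eqref{eq:coef}, for $x_i\le x_j$ the quantity $|\alpha_{ij}|+\alpha_{ij}^2+\beta_{ij}^2$ is at most
\[
C\,\one\{x_i\le1+2^{1-l}\}\Bigl(\frac1{1+x_j}+\sum_{b=0}^{l-1}4^b\,\one\{x_j\le1+2^{-b}\}\Bigr).
\]
The same bound with $i=j$ holds for $|\beta_{jj}|$. Summing and using symmetry,
\[
\sum_{i,j}(|\alpha_{ij}|+\alpha_{ij}^2+\beta_{ij}^2)+\sum_j|\beta_{jj}|
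\le C\nu_{l-1}\Bigl(a+\sum_{b<l}4^b\nu_b\Bigr)\le C\bar a\nu_l\le M\nu_l/4,
\]
where the last inequality holds for large $C_0/C_1$. Since $\nu_l\le\sum_jh(x_j)\le\nu_{l-1}$, \eqref{eq:div} gives
\[
d\ge M\nu_l/4\ge\tfrac34M\bar a8^{-l}\ge8^{J-l}D/64,\qquad\|\nabla\Phi\|_F^2\le9M\nu_l\le36d.
\]
Finally, $|\Phi|_2^2\le\langle\Phi,w\rangle\le2\lambda^2\nu_{l-1}\le256\bar cd/p$.
\end{proof}

\begin{lemma}\label{lem:load}
In both parts of Theorem~\ref{thm:upper}, $|\hat B-B|_*\le C\rho$ with high probability.
\end{lemma}
\begin{proof}
For the least-squares loadings, $\hat B-B=\bV^\top\bW(\bW^\top\bW)^{-1}$. By \eqref{eq:conc} and \eqref{eq:W},
\[
|\hat B-B|_*\le C(\sqrt{\psi/n}+\tau)\le C\rho(0).
\]
This covers the basic version. It also covers $D\le C_2\psi$, where $\rho(0)\le C\rho(D)$. Suppose now that instruments are used, and note that $\log|\mathcal Q|\le C\ell=O(\psi)$.

\medskip\noindent\emph{Step 1: small singular values.}
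Fix $q\in\mathcal Q$. Then $w=\bF q+\tau\omega\zeta$, where $\omega^2=q^\top A^\top\Sigma Aq\in[1/\bar c,\bar c]$ and $\zeta=\bU Aq/\omega\sim N(0,I_n)$.

Rotate the rows so that the last $M$ rows of $\bF q$ vanish. Choose $k$ orthonormal vectors in the kernel of the first $r$ rows of $w$, as a function of those rows, and collect them in $S\in\R^{T\times k}$. The last $M$ rows of $w$ are independent of $S$. Hence
\[
\sum_{j>r}\sigma_j^2(w)\le\|wS\|_F^2\sim\tau^2\omega^2\chi_D^2.
\]
With probability at least $1-e^{-D/8}$, this is at most $2\bar c\tau^2D=\lambda^2k/2$. On that event, at least $k/2$ of the $x_j$ are at most $1$. For large $C_2$, a union bound shows that Lemma~\ref{lem:spectral}(ii) applies to every $q\in\mathcal Q$ with high probability.

\medskip\noindent\emph{Step 2: validity of the instruments.}
Put $\kappa=\Pi^\top\Sigma Aq$, so that $|\kappa|_2\le C$. By \eqref{eq:conc}, uniformly in $q$,
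\begin{equation}\label{eq:first}
|\bV^\top w/n-\tau\kappa|_*\le C\sqrt{\psi/n}.
\end{equation}
Gaussian regression gives $\bV=\zeta\kappa^\top/\omega+\bV'$. Here $\bV'$ is independent of $\zeta$ and has i.i.d.\ centered Gaussian rows whose covariance has bounded operator norm. Set $\Psi_l(\zeta)=\Phi_l(\bF q+\tau\omega\zeta)/(\tau\omega)$, so that $\nabla\Psi_l(\zeta)=\nabla\Phi_l(w)$. With $\Phi$ and $d$ as in Lemma~\ref{lem:spectral},
\begin{equation}\label{eq:split}
\frac{\bV^\top\Phi(w)}{d}-\tau\kappa
=\tau\kappa\,\frac{\langle\zeta,\Psi_{\hat l}(\zeta)\rangle-\dv\Psi_{\hat l}(\zeta)}{d}+\frac{\bV'^\top\Phi(w)}{d}.
\end{equation}

The vector $\Phi(w)$, including its selected index, is a function of $\zeta$. Condition on $\zeta$ and take a union bound over $\mathcal N$, and then over $\mathcal Q$. With high probability, the last term in \eqref{eq:split} has $|\cdot|_*$ norm at most
\[
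C\sqrt\psi\,|\Phi(w)|_2/d\le C\tau\sqrt{\psi/D}.
\]

For the other term, apply Lemma~\ref{lem:tail} to each fixed $\Psi_l$ with $0\le l\le J\vee0$, taking $\theta=c\sqrt{\ell/D}$. For small $c$ this is allowed by Lemma~\ref{lem:spectral}(i), because $\ell\le D$ and, when $J\ge1$,
\[
4^J\ell/D\le48\bar a\ell/M\le48C_1\ell/\mu\le48.
\]
Take $t=C'\sqrt{\ell\psi}$ for $l=0$, and $t=C'\sqrt{\ell\psi}\,(J-l+1)$ for $1\le l\le J$. For large $C'$, the failure probabilities sum to $o(1)$ over $l$ and $q$. The resulting inequalities therefore hold at the selected indices.

By Lemma~\ref{lem:spectral}(ii) and the bound $(J-l+1)8^{l-J}\le1$,
\[
\frac{|\langle\zeta,\Psi_{\hat l}(\zeta)\rangle-\dv\Psi_{\hat l}(\zeta)|}{d}\le C\theta+\frac{C\sqrt{\ell\psi}}{\theta D}\le C\sqrt{\psi/D}.
\]
Thus \eqref{eq:split} has norm at most $C\tau\sqrt{\psi/D}$. Together with \eqref{eq:first}, this gives
\begin{equation}\label{eq:valid}
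\max_{q\in\mathcal Q}|\bV^\top\phi_q|_*\le C\rho(D).
\end{equation}

\medskip\noindent\emph{Step 3: relevance of the instruments.}
Choose $C_1$ large in terms of $(R,\bar c)$, and then $C_0$ large in terms of $C_1$. Lemma~\ref{lem:spectral}(ii) and \eqref{eq:W} give
\[
q^\top\bW^\top\phi_q=\|w\|_n^2-\frac{\langle\Phi(w),w\rangle}{d}\ge\frac{c_1}2,\qquad
|\bW^\top\phi_q|_2\le C\Bigl(1+\sqrt{\frac n{pD}}\Bigr).
\]
For nonzero $b\in\R^R$, take $q\in\mathcal Q$ nearest to $b/|b|_2$. If $c_0$ is small, the two bounds imply $b^\top\bW^\top\phi_q\ge c_1|b|_2/4$.

Since $\bX^\top\phi_q-B\bW^\top\phi_q=\bV^\top\phi_q$, the definition of $\hat B$ and \eqref{eq:valid} yield
\[
\max_{q\in\mathcal Q}|(\hat B-B)\bW^\top\phi_q|_*\le C\rho(D).
\]
Taking $b=(\hat B-B)^\top v$ for $v\in\mathcal V$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the events in \eqref{eq:conc}, \eqref{eq:W}, and Lemma~\ref{lem:load}. For every $e\in\R^n$,
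\begin{equation}\label{eq:replace}
|(\hat\bV-\bV)^\top e/n|_*\le|\hat B-B|_*\,|\bW^\top e/n|_2\le C\rho\|e\|_n.
\end{equation}
Taking $e=\bF\gamma+\bE$ and using \eqref{eq:conc} shows that $\delta$ is feasible in \eqref{eq:est} for large $C_3$.

Put $\Delta=\hat\delta-\delta$. The active coordinates and groups of $\delta$ contribute at most $2|\Delta|_2$ to $\Omega(\Delta)$. Since $\Omega(\hat\delta)\le\Omega(\delta)$, the inactive ones contribute no more than the active ones. Hence $\Omega(\Delta)\le4|\Delta|_2$. Feasibility of both vectors and \eqref{eq:replace} give
\[
\|\bX\Delta\|_n\le2C_3,\qquad|\bV^\top\bX\Delta/n|_*\le C\rho.
\]

The entries of $B$ are bounded, so $\tau|B^\top\Delta|_2\le C\tau|\Delta|_1\le C\sqrt{s/p}\,|\Delta|_2$. Since $s=o(p)$,
\[
\Delta^\top\Pi^\top\Sigma\Delta=\Delta^\top\Sigma\Delta-\tau\Delta^\top BA^\top\Sigma\Delta\ge c|\Delta|_2^2.
\]
Applying \eqref{eq:dual} in each argument of the second line of \eqref{eq:conc}, we obtain
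\[
\Delta^\top\bV^\top\bU\Delta/n\ge c|\Delta|_2^2,\qquad\|\bU\Delta\|_n\le C|\Delta|_2.
\]
The second bound implies
\[
|B^\top\Delta|_2\le C\|\bF B^\top\Delta\|_n\le C(\|\bX\Delta\|_n+\|\bU\Delta\|_n)\le C(1+|\Delta|_2).
\]
Finally, by \eqref{eq:dual} and \eqref{eq:conc},
\[
c|\Delta|_2^2\le\frac{\Delta^\top\bV^\top\bX\Delta}{n}-\frac{\Delta^\top\bV^\top\bF B^\top\Delta}{n}
\le C\rho|\Delta|_2+C\sqrt{\psi/n}\,|\Delta|_2(1+|\Delta|_2).
\]
As $\psi/n\to0$ and $\sqrt{\psi/n}\le\rho$, it follows that $|\Delta|_2\le C\rho$, and hence $\Omega(\Delta)\le C\rho$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
\emph{Proof of (i).}
If the condition fails, then $\rho(D)/\sqrt{\psi/n}\to\infty$ along a subsequence, and Theorem~\ref{thm:lower} excludes the oracle rate.

Suppose that it holds. At the indices where $D\le\psi$, we have $n=O(p\psi)$, so Theorem~\ref{thm:upper}(i) gives the oracle rate. At the other indices, $n=O(pD)$. Then $\ell=O(1)$, and \eqref{eq:sizes} gives $\mu\ge p\sqrt{D/n}\ge c\sqrt p\to\infty$. Theorem~\ref{thm:upper}(ii) applies, and $\rho(D)^2=O(\psi/n)$.

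\medskip\noindent\emph{Proof of (ii).}
Take any parameter in $\Theta_{N\wedge T}$. The panels that are constant in $t$ form an $N$-dimensional space containing $\one$. For $N\ge R+1$, some orthogonal map $O$ of $\R^n$ fixes $\one$ and sends the columns of $\bF$ into this space. Replacing $\bF$ by $O\bF$ gives a parameter in $\Theta_1$ with the same $\delta$.

The law of $(\bU,\bE)$ is invariant under $O$, so the Gram matrix of $(\one,\bX,\by)$ has the same law at the two parameters. The worst-case error probabilities over $\Theta_1$ and $\Theta_{N\wedge T}$ therefore coincide. Theorem~\ref{thm:lower} with $D=0$ gives the bound.

The principal component factors of \citet{bbgs} equal $\bX$ times a function of $\bX^\top\bX$. Their penalized objective is therefore a function of the Gram matrix, which proves the last assertion.
\end{proof}

\end{document}
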